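# Which maps are robust belief updates?

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a robust partially observable Markov decision process is executed with a robust belief update, which applies the Bayes rule under the worst-case parameters. We ask which maps arise in this way. For a discounted infinite horizon and rational data, we give an exact answer: up to affine encoding and decoding, they are the correspondences with nonempty convex values and an effectively closed graph. In particular, every computable map arises. For a finite horizon, we prove that a single update with $N$ steps to go can apply any given piecewise linear map $2^{N-2}$ times. Both results hold for uncontrolled hidden Markov models whose parameters are known up to a factor arbitrarily close to one. We obtain fixed models of this kind for which no algorithm approximates the update, the value function needs doubly exponentially many $\alpha$-vectors, or comparing the finite-horizon value with a threshold is EXP-complete.

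## 1. Introduction

The partially observable Markov decision process (POMDP) divides decision making into two tasks: tracking a belief about the hidden state, and choosing actions from that belief. The second task is hard (Papadimitriou & Tsitsiklis, 1987; Madani et al., 2003). The first takes a matrix multiplication and a normalization.

Osogami (2015) studies the *robust POMDP*, where an adversary, called nature, selects the parameters from convex uncertainty sets. He proves that the robust value function is convex and that value iteration converges under discounting. He also points out that the belief must be updated with the worst-case parameters. For polyhedral uncertainty sets, this *robust belief update* takes one linear program once the $\alpha$-vectors are known. One might therefore regard it as a mild variant of the Bayes rule, especially when the uncertainty is small. A Bayes update is always a linear-fractional map. What can a robust belief update be?

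Our first result answers this question for a discounted infinite horizon. The possible results of an update form a nonempty convex set, and the impossible results can be enumerated. We prove that, up to affine encoding and decoding, there is no other restriction. It follows that the update of one fixed model contains every continuous map between two given cubes.

Our second result concerns a finite horizon. For every piecewise linear map $F$ of a cube, we construct a model in which one update with $N$ steps to go returns the $2^{N-2}$-th iterate of $F$. Hence the worst-case parameters need not converge when the value function does. Also, the number of $\alpha$-vectors of a fixed model can be doubly exponential in $N$, whereas it is at most singly exponential for a fixed rational POMDP.

Our third result determines the complexity of the finite-horizon value. The threshold problem is known to be PSPACE-hard and decidable (Latha et al., 2026). We prove that its strict version is EXP-complete, already for one fixed model.

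In all of our constructions, actions affect neither the state nor the observation. Without uncertainty, an optimal policy for such a model just runs the forward algorithm and acts greedily. The difficulty comes entirely from the uncertainty, which can be arbitrarily small.

Section 2 gives the definitions and the characterization, Section 3 treats the finite horizon, and Section 4 discusses related work. The main proofs are in the appendices.

## 2. Robust belief update

Let $\mathcal S$, $\mathcal A$, and $\mathcal Z$ be finite sets of states, actions, and observations. Let $r(s,a)$ be the reward, $\gamma\in(0,1]$ the discount factor, and $\mathcal B$ the simplex of beliefs. When $a$ is taken in $s$, the next state and observation have a distribution $p(\cdot,\cdot|s)$, which nature selects from a polytope $\mathcal P^a_s$. We write $\mathcal P^a=\prod_s\mathcal P^a_s$. A model is *rational* if $r$, $\gamma$, and the inequalities defining the polytopes are rational. Throughout, $\|\cdot\|$ is the $\ell_1$-norm, and distances and Lipschitz constants refer to it.

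We extend a function $V$ on $\mathcal B$ to nonnegative vectors by $V(\beta)=\|\beta\|V(\beta/\|\beta\|)$ and $V(0)=0$. The robust value function with $N$ steps to go is given by $V^{(0)}=0$ and

$$V^{(N)}(\mathbf b)=\max_{a\in\mathcal A}\min_{p\in\mathcal P^a}\Big[\sum_s\mathbf b(s)r(s,a)+\gamma\sum_zV^{(N-1)}(\beta_z)\Big],\tag{1}$$

where $\beta_z(t)=\sum_s\mathbf b(s)p(t,z|s)$. Each $V^{(N)}$ is convex. If $\gamma<1$, these functions converge uniformly to a solution $V^{(\infty)}$ of (1) (Osogami, 2015, Theorems 1 and 2). For $1\le N\le\infty$, the robust belief update is

$$\Phi^{(N)}_{a,z}(\mathbf b)=\big\{\beta_z/\|\beta_z\| : p\text{ attains the minimum in (1) for }a,\ \beta_z\neq0\big\}.$$

Our constructions use the constant-factor uncertainty considered by Osogami (2015). Fix any rational $\kappa\in(0,1)$ and any rational $\gamma$. A *$\kappa$-HMM* is a rational model with two observations in which, for every $a$, the set $\mathcal P_s^a$ consists of the distributions satisfying

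$$p(t,z|s)\le\hat p(t,z|s)/\kappa\qquad\text{for all }t,z.$$

Here the nominal kernel $\hat p$ is strictly positive and does not depend on $a$.

To compare models with different state spaces, we encode an input as a belief and read an output from the updated belief. A correspondence $G$ from $[0,1]^d$ to $[0,1]^e$ is a *section* of $\Phi^{(N)}_{a,z}$ if

$$G(x)=D\,\Phi^{(N)}_{a,z}(Ex)\qquad\text{for all }x,$$

where $E:[0,1]^d\to\mathcal B$ is affine and $D$ is linear. We also require $\beta_z\ne0$ for every minimizer at every $Ex$, so that the update is always defined. The section is *rational* if $E$ and $D$ are. Without uncertainty, every section is a linear-fractional map.

A subset of a cube is *effectively closed* if it is obtained by removing a computably enumerable family of open rational boxes.

**Theorem 1.** *Let $\gamma<1$. For a correspondence $G$ from $[0,1]^d$ to $[0,1]^e$, the following are equivalent.*

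1. *$G$ is a rational section of $\Phi^{(\infty)}_{a,z}$ in some rational robust POMDP.*
2. *$G$ is a rational section of $\Phi^{(\infty)}_{a,z}$ in some $\kappa$-HMM.*
3. *Every $G(x)$ is nonempty and convex, and the graph of $G$ is effectively closed.*

A map between cubes has an effectively closed graph exactly when it is computable in the sense of computable analysis (see Weihrauch, 2000). The single-valued rational sections are thus exactly the computable maps.

Appendix B proves Theorem 1 using the lemmas of Appendix A. The idea is to divide the belief into two halves. Nature writes a vector of its choice into one half, and the upper bounds $\hat p/\kappa$ copy the previous vector into the other. The rewards can then charge nature any piecewise linear convex function of two consecutive vectors. We choose this charge so that nature's best course is to run a Turing machine, which tests nature's first choice against a list of inequalities describing $G$.

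If $E$ may contain one real parameter, even computability ceases to be a restriction. Appendix B also proves the following.

**Corollary 1.** *For $\gamma<1$ and any $d,e$, there is a single $\kappa$-HMM such that every correspondence from $[0,1]^d$ to $[0,1]^e$ with a closed graph and nonempty convex values is a section of its update $\Phi^{(\infty)}_{a,z}$.*

Value iteration approximates $V^{(\infty)}$ to any accuracy. Nothing similar is possible for the update.

**Corollary 2.** *For $\gamma<1$, there are a $\kappa$-HMM and $\delta>0$ such that no algorithm, given a rational belief $\mathbf b$, always returns a belief within $\delta$ of $\Phi^{(\infty)}_{a,z}(\mathbf b)$.*

*Proof.* Let $A_0,A_1$ be disjoint computably enumerable sets of positive integers that no decidable set separates. Let $G(x)=\{j\}$ if $1/(i+1)<x<1/i$ for some $i\in A_j$, and let $G(x)=[0,1]$ otherwise. Apply Theorem 1, and choose $\delta$ so that an error of $\delta$ changes $D$ by less than $1/2$. Running the algorithm at the midpoint of the $i$-th interval and comparing the decoded output with $1/2$ would separate $A_0$ from $A_1$. ∎

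## 3. Finite horizon

In this section, $\gamma=1$ is allowed. A function is *PWLC* (piecewise linear and convex) if it is the maximum of finitely many affine functions with rational coefficients. A map is *piecewise linear* if each coordinate is a difference of two PWLC functions. Piecewise linear maps are closed under rational linear combinations, maxima, minima, and composition.

### 3.1. Iteration by a single update

**Theorem 2.** *For every piecewise linear map $F$ of $[0,1]^d$ into itself, there are a $\kappa$-HMM and rational $E,D$ such that*

$$D\,\Phi^{(N)}_{a,z}(Ex)=\big\{F^{\,2^{N-2}}(x)\big\}$$

*for all $N\ge3$, all $x\in[0,1]^d$, and all $a,z$.*

The model does not depend on $N$. In the proof (Appendix C), nature writes the two ends and the midpoint of a long orbit into the belief. Each observation selects the half of the orbit that nature must justify next.

For example, take $F(x)=x/2$ and $x=1$. Then one update of a fixed rational belief produces a belief with $2^{\Omega(N)}$ bits.

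Next, let $F$ shift three coordinates cyclically, and take $x=(1,0,0)$. The decoded update alternates between two points as $N$ increases, so no selection of worst-case parameters converges, even if $\gamma<1$. Osogami (2015) remarks that the worst case loses its dependence on time in the limit. This is true of the limiting equation, but it does not extend to convergence of the minimizers.

### 3.2. Number of $\alpha$-vectors

A set $\Lambda$ of $\alpha$-vectors represents $V^{(N)}$ if $V^{(N)}(\mathbf b)=\max_{\alpha\in\Lambda}\alpha\cdot\mathbf b$. The following is proved in Appendix C.

**Corollary 3.** *There is a $\kappa$-HMM for which, for all $N\ge3$, every set representing $V^{(N)}$ has at least $2^{2^{N-2}}/|\mathcal A|$ vectors. For every fixed rational robust POMDP, $2^{2^{O(N)}}$ vectors suffice.*

The exact backup of Osogami (2015, Algorithm 2) draws continuation vectors from the convex hull of the previous set. His approximate backup omits the hull. For a fixed rational model, the approximate backup generates only $2^{O(N)}$ vectors. Indeed, its minima are attained at vertices of the $\mathcal P^a_s$, so every entry is a multiple of $q^{-N}$ for a fixed integer $q$, and every entry is $O(N)$. The same bound holds for an ordinary rational POMDP. Taking the convex hull can therefore cost a full exponential.

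### 3.3. Computational complexity

The horizon $N$ is written in unary.

**Corollary 4.** *There are a $\kappa$-HMM and $\delta>0$ for which it is EXP-hard, given $N$ and a rational belief $\mathbf b$, to return a belief within $\delta$ of $\Phi^{(N)}_{a,z}(\mathbf b)$.*

*Proof.* Take a machine that decides an EXP-complete language and then stays in its final configuration. Lemma 3 in Appendix A represents its step by a piecewise linear map $F$. Give the rejecting and accepting control states the codes $0$ and $1$. For $N$ polynomial in the input length, the control coordinate of $F^{2^{N-2}}(x)$ is the answer on the initial configuration $x$. Apply Theorem 2, and choose $\delta$ as in Corollary 2. ∎

By the time hierarchy theorem, this rules out a polynomial-time algorithm unconditionally. The hardness also extends from the minimizer to the value.

**Theorem 3.** *Given a rational robust POMDP, a horizon $N$, a rational belief $\mathbf b$, and a rational $\tau$, deciding whether $V^{(N)}(\mathbf b)>\tau$ is EXP-complete. It is EXP-complete already for one fixed $\kappa$-HMM.*

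Theorem 3 needs an additional idea. The value in the model of Theorem 2 is an exponentially long number, which a reduction cannot use as a threshold. In Appendix D, we make nature solve its own dual problem as well, so that this number cancels.

## 4. Related work and conclusion

The model and the update are those of Osogami (2015). Bovy et al. (2024) relate several semantics of robust POMDPs to stochastic games. For a discounted, fully observable robust MDP with independent polytopes $\mathcal P^a_s$, a worst-case kernel can be found in polynomial time (Suilen & Pérez, 2026). Cohen (2016) and Allan (2021) study robust filters of a different kind, which propagate a penalty over posteriors. We know of no earlier characterization of robust belief updates.

The finite-horizon value problem is PSPACE-complete for POMDPs (Papadimitriou & Tsitsiklis, 1987) and for multi-environment POMDPs (Brice et al., 2026). For robust POMDPs, Latha et al. (2026) prove PSPACE-hardness and decidability. Theorem 3 closes this gap for the strict threshold under the semantics of (1). EXP-hardness is known for succinctly described games in which both players have hidden information (Feige & Kilian, 1997). In Theorem 3, the model is fixed, nature knows the state, and the decision maker has no control over the process.

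Our proofs borrow several ideas. Boldrin & Montrucchio (1986) realize any twice continuously differentiable map as the optimal policy of a concave program with a small discount factor, and Lemma 2 is a polyhedral variant of their construction. Baes et al. (2008) realize continuous maps by parametric convex programs. Hempel et al. (2015) realize piecewise linear maps by parametric linear programs, using differences of convex functions. These works design the objective for the target map, whereas our objective must be the value function of a finite hidden Markov model. Lemma 3 is the standard simulation of machines by piecewise linear maps (Moore, 1990; Koiran et al., 1994; Siegelmann & Sontag, 1995). The midpoint recursion is that of Savitch (1970), and the tent map is a familiar source of many linear pieces (Telgarsky, 2016).

Our results concern exact worst cases. In Theorem 2, a wrong output changes nature's objective by only a doubly exponentially small amount, so we do not rule out efficient updates that use nearly worst parameters. Corollaries 2 and 4 show that such an update cannot in general be justified by its closeness to the exact robust belief. Its guarantee has to be stated in other terms, such as the reward obtained. Our rewards also grow as $\kappa\to1$. It would be interesting to know how regular the update is when a generic nominal model and its rewards are fixed before $\kappa$ approaches one.

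## A. Basic constructions

Let $Q_m=[-1,1]^m$. A PWLC function on $Q_m\times Q_m$ is *small* if it is $\frac12$-Lipschitz and bounded by $1$ in absolute value. Any PWLC function becomes small when multiplied by a suitable rational $\mu>0$.

The first lemma turns a convex control problem into a $\kappa$-HMM.

**Lemma 1.** *Let $d\le m$. Let $c_*$ on $\mathbb R^d\times\mathbb R^m$ and $c_0,c_1$ on $\mathbb R^m\times\mathbb R^m$ be PWLC. Put $W_0=0$ and*

$$W_{k+1}(u)=\frac12\sum_{z\in\{0,1\}}\min_{v\in Q_m}\big[c_z(u,v)+\gamma W_k(v)\big].$$

*There are a $\kappa$-HMM and rational $E,D$ such that, for all $k\ge0$ and $x\in[0,1]^d$,*

$$V^{(k+2)}(Ex)=V^{(1)}(Ex)+\gamma\min_{v\in Q_m}\big[c_*(x,v)+\gamma W_k(v)\big],\tag{2}$$

*and $D\Phi^{(k+2)}_{a,z}(Ex)$ is the set of minimizers in (2). Each observation has probability $\frac12$ under every worst-case kernel. If $\gamma<1$, the same holds for $k=\infty$, with $W_\infty=\lim_k W_k$.*

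*Proof.* **Merging the costs.** Prepend a flag $f$ to each vector. Put $n=m+1$, $\bar Q=\{0\}\times Q_m$, and $\bar x=(1,x,0,\dots,0)\in Q_n$. Let $c_*$ read the first $d$ coordinates of $u$, and define the PWLC function

$$c\big(z,(f,u),(f',v)\big)=\max\big\{c_*(u,v)-M(1-f),\ c_0(u,v)-M(f+z),\ c_1(u,v)-M(f+1-z)\big\}.$$

Take $M$ large. For $u,v\in Q_m$ and $z\in\{0,1\}$, this equals $c_*$ when $f=1$ and $c_z$ when $f=0$. From here on, $u,v\in\mathbb R^n$. Put $\bar W_0=0$ and

$$\bar W_{k+1}(u)=\frac12\sum_z\min_{v\in\bar Q}\big[c(z,u,v)+\gamma\bar W_k(v)\big].\tag{3}$$

Then $\bar W_k$ agrees with $W_k$ on $\bar Q$, and at $u=\bar x$ both minimizations in (3) are the one in (2). Since $u$ enters (3) only through $c$, the $\bar W_k$ have a common Lipschitz constant on $\mathbb R^n$.

**The kernel.** Let $\mathcal Z=\{0,1\}$ and $\mathcal S=\mathcal R\cup\mathcal C$. The set $\mathcal R$ consists of register states $(i,\pm)$ for $1\le i\le n$. The set $\mathcal C$ consists of copy states $\langle i,\pm\rangle$ for $0\le i\le n$. Put $\chi_0(s,z)=z$. For $i\ge1$, put $\chi_i(s,z)=\pm1$ if $s=(i,\pm)$, and $0$ otherwise. Define

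$$\bar p(t,z|s)=\frac{2/\kappa-1}{8n}\quad(t\in\mathcal R),\qquad \bar p(\langle i,\pm\rangle,z|s)=\frac{1\pm\chi_i(s,z)/2}{8(n+1)}.$$

For each $s$ and $z$, the mass on $\mathcal C$ is $1/4$. For each $s$, the total mass is $1/\kappa$. Thus $\hat p=\kappa\bar p$ is a positive kernel, and nature's constraint is $p\le\bar p$.

Let $\epsilon=\min\{1,2/\kappa-2\}$. For $v\in Q_n$, define a vector on $\mathcal R$ of mass $1/2$ by

$$g(v)(i,\pm)=\frac{1\pm\epsilon v(i)}{4n}.$$

For $v_0,v_1\in\bar Q$, the *regular kernel* has $p(t,z|s)=g(v_z)(t)/2$ for $t\in\mathcal R$, and $p(t,z|s)=\bar p(t,z|s)$ for $t\in\mathcal C$. It belongs to the uncertainty set and gives each observation probability $1/2$.

Define linear functions of the belief by

$$\begin{aligned}u(\mathbf b)(i)&=\tfrac{2n}{\epsilon}\big(\mathbf b(i,+)-\mathbf b(i,-)\big),\\ u^-(\mathbf b)(i)&=\tfrac{8n(n+1)}{\epsilon}\big(\mathbf b\langle i,+\rangle-\mathbf b\langle i,-\rangle\big),\\ \zeta(\mathbf b)&=4(n+1)\big(\mathbf b\langle 0,+\rangle-\mathbf b\langle 0,-\rangle\big).\end{aligned}$$

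If any belief $\mathbf b$ is updated with a regular kernel and observation $z$, the result $\mathbf b'$ satisfies

$$\zeta(\mathbf b')=z,\qquad u^-(\mathbf b')=u(\mathbf b),\qquad u(\mathbf b')=v_z.\tag{4}$$

**The rewards.** On $\mathcal B$, put

$$h_k(\mathbf b)=c\big(\zeta(\mathbf b),u^-(\mathbf b),u(\mathbf b)\big)+\gamma\bar W_k(u(\mathbf b)),\qquad \pi(\mathbf b)=\min_{v\in\bar Q}\big\|\mathbf b|_{\mathcal R}-g(v)\big\|.$$

The $h_k$ have a common Lipschitz constant $C$. Fix an integer $K>16C$. The function $h_0+K\pi$ is PWLC, so on $\mathcal B$ it is a maximum of finitely many rational linear functions. Take their coefficient vectors as the rewards of the actions. Then $V^{(1)}=h_0+K\pi$.

**The worst case is regular.** We prove by induction that $V^{(k+1)}=h_k+K\pi$. Fix a belief $\mathbf b$ and any admissible $p$. Let $P_z=\|\beta_z\|$, let $m_z\le1/4$ be the mass of $\beta_z$ on $\mathcal C$, and let $\delta_z=\pi(\beta_z)$ and $\delta=\delta_0+\delta_1$. Choose $v_z\in\bar Q$ with

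$$\big\|\beta_z|_{\mathcal R}-P_zg(v_z)\big\|=\delta_z.$$

Comparing masses gives $|P_z/2-m_z|\le\delta_z$. Since $P_0+P_1=1$, we obtain

$$\sum_z(1/4-m_z)\le\delta,\qquad\sum_z|P_z-1/2|\le4\delta.$$

Let $\beta'_z$ result from the regular kernel for $(v_0,v_1)$. On $\mathcal C$ we have $\beta_z\le\beta'_z$, so the total distance there is at most $\delta$. On $\mathcal R$ it is at most $\delta+\frac12\cdot4\delta$. Hence $\sum_z\|\beta_z-\beta'_z\|\le4\delta$.

Subtracting a constant from $h_k$ on $\mathcal B$ shifts $\sum_zh_k(\beta_z)$ equally for all kernels. For comparing two kernels, we may thus assume $|h_k|\le2C$ on $\mathcal B$. The homogeneous extension of $h_k$ is then $4C$-Lipschitz. Since $\pi(\beta_z')=0$, the induction hypothesis gives

$$\sum_zV^{(k+1)}(\beta_z)\ge\sum_zV^{(k+1)}(\beta'_z)+(K-16C)\delta.$$

Every minimizer therefore has $\delta=0$ and produces the same $\beta_z$ as a regular kernel. By (4), minimizing over regular kernels is problem (3) at $u(\mathbf b)$. Thus

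$$V^{(k+2)}(\mathbf b)=V^{(1)}(\mathbf b)+\gamma\bar W_{k+1}(u(\mathbf b)),$$

which completes the induction. If $\gamma<1$, the identity and the Lipschitz bound pass to the limit, and the same comparison identifies the minimizers for $k=\infty$.

Finally, let $Ex$ equal $g(\bar x)$ on $\mathcal R$ and be uniform with mass $1/2$ on $\mathcal C$. Let $D\mathbf b$ be $u(\mathbf b)$ without the flag. ∎

The second lemma makes a rescaled orbit the unique solution of a convex problem.

**Lemma 2.** *Let $H:\mathbb R^n\to\mathbb R^n$ be piecewise linear. There are a rational $\theta\in(0,\frac14]$ and a $1$-Lipschitz PWLC function $\ell$ with the following property. For every $x\in[0,1]^n$, the points*

$$\xi_i^*=\tfrac12\theta^i\,\big(1,H^i(x)\big)$$

*lie in $Q_{n+1}$. For $0<\omega\le1$ and $T<\infty$, they form the unique minimizer of $\sum_{i<T}\omega^i\ell(\xi_i,\xi_{i+1})$ among sequences in $\mathbb R^{n+1}$ with $\xi_0=\xi_0^*$. If $\omega<1$, this also holds for $T=\infty$ among bounded sequences.*

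*Proof.* Write the $j$-th coordinate of $H$ as $H_j^+-H_j^-$, with both terms PWLC. Homogenize these functions by multiplying their constant terms by a new coordinate $\xi(0)$. Put $H_0^+=\xi(0)$ and $H^-_0=0$, and define

$$\tilde H=\theta\,(H_j^+-H_j^-)_{j=0}^n,\qquad\varphi=\theta\sum_{j=0}^n(H_j^++H_j^-).$$

Choose $\theta$ so small that $\tilde H$ and $\varphi$ are $\frac13$-Lipschitz and $\tilde H$ does not increase the maximum norm. Then $\xi^*_{i+1}=\tilde H(\xi^*_i)\in Q_{n+1}$. The function

$$\begin{aligned}\ell(\xi,\xi')&=\|\xi'-\tilde H(\xi)\|+\varphi(\xi)\\&=\sum_j\max\big\{\xi'(j)+2\theta H_j^-(\xi),\ 2\theta H_j^+(\xi)-\xi'(j)\big\}\end{aligned}$$

is PWLC and $1$-Lipschitz.

For any sequence starting at $\xi_0^*$, let $\delta_i=\|\xi_{i+1}-\tilde H(\xi_i)\|$. Then $\|\xi_i-\xi_i^*\|\le\sum_{j<i}3^{j+1-i}\delta_j$, and so $|\varphi(\xi_i)-\varphi(\xi_i^*)|\le\sum_{j<i}3^{j-i}\delta_j$. Summing gives

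$$\sum_{i<T}\omega^i\big[\ell(\xi_i,\xi_{i+1})-\ell(\xi_i^*,\xi_{i+1}^*)\big]\ge\frac12\sum_{i<T}\omega^i\delta_i.$$

The right side is positive unless $\xi=\xi^*$. ∎

By a *machine* we mean a finite control with two binary stacks. Such machines simulate Turing machines with polynomial overhead.

**Lemma 3.** *The configurations of a machine can be encoded as rational points of $[0,1]^3$, with linear bit length, so that its step is a piecewise linear map of the cube into itself. The first coordinate encodes the control state by arbitrarily chosen distinct rationals in $[0,1]$.*

*Proof.* Encode a stack $w_1w_2\cdots w_k$ as $\sum_i(2w_i+1)4^{-i}$. The code lies in $\{0\}$, $[\frac14,\frac12]$, or $[\frac34,1]$ according to whether the stack is empty, has top $0$, or has top $1$. Pushing or popping a given symbol is affine. The step is therefore a rational affine map $A_B$ on each of finitely many disjoint closed boxes $B$. For large $M$, take $\max_B\,[A_B(x)-M\operatorname{dist}(x,B)]$ in each coordinate, and clip it to $[0,1]$. ∎

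## B. Proof of Theorem 1

Clearly (2) implies (1) in the statement of the theorem. We next show that the first condition implies the third.

Minimization over a rational polytope preserves computability. Hence the $V^{(N)}$ are uniformly computable, and so is $V^{(\infty)}$, which differs from $V^{(N)}$ on $\mathcal B$ by at most $\gamma^N\max|r|/(1-\gamma)$. With $\mathbf b=Ex$, the function $f(x,p)=\sum_{z'}V^{(\infty)}(\beta_{z'})$ is computable and convex in $p$. Its minimizers over $\mathcal P^a$ form a nonempty convex set. Their image $G(x)$ under the linear-fractional map $p\mapsto D\beta_z/\|\beta_z\|$ is nonempty and convex. The graph of $G$ is the zero set of the computable function

$$(x,y)\mapsto\min_{p\in\mathcal P^a}\Big[f(x,p)-\min_{p'\in\mathcal P^a}f(x,p')+\big\|D\beta_z-\|\beta_z\|\,y\big\|\Big],$$

so it is effectively closed.

It remains to construct a $\kappa$-HMM from the third condition. In what follows, an *inequality* is a condition on $(x,y)\in[0,1]^d\times[0,1]^e$ of the form

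$$\nu\cdot y\le\nu_0+\|Lx-o\|,\tag{5}$$

where $\nu\in\mathbb Z^e$, $o\in\mathbb Z^d$, and $\nu_0,L\in\mathbb Z$. It is *strictly valid* for $G$ if it holds strictly on the graph of $G$.

**Lemma 4.** *Let $G$ have a closed graph and nonempty convex values. Every point outside the graph violates a strictly valid inequality. If the graph is effectively closed, the strictly valid inequalities are computably enumerable.*

*Proof.* Let $y\notin G(x)$. Choose rational $\nu,\nu_0$ and $\delta>0$ such that $\nu\cdot y'<\nu_0$ on $G(x)$ and $\nu\cdot y>\nu_0+\delta$. By compactness, there is $\eta>0$ such that $\|x'-x\|\ge2\eta$ at every point $(x',y')$ of the graph with $\nu\cdot y'\ge\nu_0$.

Take an integer $L>(\|\nu\|+|\nu_0|)/\eta$ and a rational $\tilde x$ within $\min\{\eta,\delta/L\}$ of $x$. With $o=L\tilde x$, condition (5) holds strictly on the graph and fails at $(x,y)$. Clear the denominators.

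For the second claim, the points where the strict form of (5) fails form a finite union of rational polytopes. This compact set misses the graph exactly when finitely many of the enumerated boxes cover it. Each proposed finite cover can be checked. ∎

A *walk* is a sequence of inequalities $J_0,J_1,\dots$ generated by a machine without input. All coefficients of $J_0$ are zero. Each step changes at most one coefficient, by $\pm1$, as determined by the control state.

A *round trip* to an inequality $J$ starts from $J_0$ and raises $\nu_0$ to $\max\{\nu_0^J,\|\nu^J\|\}$. It then moves the other coefficients monotonically to those of $J$, lowers $\nu_0$ to $\nu_0^J$, and retraces its steps. Every inequality on this trip is either true on the whole cube or implied by $J$.

**Lemma 5.** *For every walk, there are a piecewise linear map $H$, a rational affine map $\iota:[0,1]^d\to[0,1]^n$, and a PWLC function $\psi\ge0$ with the following property. Let $\xi_i^*$ be the points of Lemma 2 for $H$ and the starting point $\iota(x)$. For $y\in[0,1]^e$ and $T\le\infty$, the pair $(x,y)$ satisfies $J_i$ for all $i<T$ if and only if there is a sequence $u_i=(\xi_i^*,w_i,\lambda_i)\in Q_{n+e+2}$ with*

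$$w_0=y/2,\qquad\lambda_0=0,\qquad\psi(u_i,u_{i+1})=0\quad(i<T).$$

*Proof.* Let $H$ update the following data:

- the configuration of the machine;
- the vector $x$, which stays unchanged;
- the quantities $\nu_0$, $Lx-o$, and $\rho=\nu_0+\|Lx-o\|$;
- flags $f^\pm\in\{0,1\}^e$ such that $f^+-f^-$ is the next increment of $\nu$.

This update is piecewise linear. The configuration is handled by Lemma 3, and every rational-valued function of the control state is piecewise linear by interpolation. The only products needed are those of some $x(j)\in[0,1]$ with a $0$–$1$ value, and such a product is the minimum of its factors. The initial data $\iota(x)$ are affine in $x$.

Write $\sigma,\rho,f^\pm$ for the leading coordinate and the corresponding scaled coordinates of $\xi$. With $[t]_+=\max\{t,0\}$, define the PWLC functions

$$\begin{aligned}\Delta(u)&=\sum_{j=1}^e\Big([w(j)+f^+(j)-\sigma]_++[f^-(j)-w(j)]_+-f^-(j)\Big),\\ \psi(u,u')&=\|w'-\theta w\|+\big[\theta(\lambda+\Delta(u))-\lambda'\big]_++[\lambda-\rho]_+.\end{aligned}$$

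Let $\sigma_i=\theta^i/2$, and let $\nu^{(i)}$ be the vector $\nu$ of $J_i$. If $w_i=\sigma_iy$, then $\Delta(u_i)=\sigma_i(\nu^{(i+1)}-\nu^{(i)})\cdot y$.

Suppose that $\psi$ vanishes along the sequence. Its first term gives $w_i=\sigma_iy$. Its second gives $\lambda_i\ge\sigma_i\nu^{(i)}\cdot y$ by induction. Its third then gives $J_i$.

Conversely, if the inequalities hold, take $w_i=\sigma_iy$ and $\lambda_i=\sigma_i\nu^{(i)}\cdot y$. These lie in the cube, because $|\lambda_i|\le i\theta^i/2\le1$. ∎

Now let $G$ satisfy the third condition. Take a machine that enumerates the strictly valid inequalities and makes a round trip to each, leaving the coefficients unchanged while it computes. By Lemma 4, $(x,y)$ satisfies the whole walk exactly when $y\in G(x)$.

Take $\psi$ from Lemma 5 and the corresponding $\ell$ from Lemma 2. Put $U_x=\{(\xi_0^*,y/2,0):y\in[0,1]^e\}$, where $\xi_0^*$ is affine in $x$. Apply Lemma 1 with

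$$c_*(x,u)=\operatorname{dist}(u,U_x),\qquad c_0(u,u')=c_1(u,u')=\mu\big[\ell(\xi,\xi')+\psi(u,u')\big],$$

where $\mu$ makes $c_0$ small. Then $W_\infty(u)$ is the minimum of $\sum_i\gamma^ic_0(u_i,u_{i+1})$ over sequences in the cube that start at $u$. This minimum is attained by compactness. The function $W_\infty$ is $\frac12$-Lipschitz, so every minimizer in (2) lies in $U_x$.

For $u=(\xi_0^*,y/2,0)\in U_x$, Lemma 2 gives

$$W_\infty(u)\ge\mu\sum_i\gamma^i\ell(\xi_i^*,\xi_{i+1}^*).$$

The right side does not depend on $y$. By Lemmas 2 and 5, equality holds exactly when $y\in G(x)$. Since $G(x)$ is nonempty, these are the minimizers. Composing $D$ with the map $u\mapsto2w$ completes the proof. ∎

**Proof of Corollary 1.** List all inequalities effectively as $J^1,J^2,\dots$. A binary word $w$ *selects* $J^i$ if its $i$-th letter is $1$. Call $w$ *consistent* if, for every $x$, some $y$ satisfies all inequalities that $w$ selects. Consistency is decidable, being a sentence of linear real arithmetic.

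Choose effectively nonempty rational open intervals $I_w\subset(0,1)$ such that $I_{w0}$ and $I_{w1}$ are disjoint and have their closures in $I_w$. Let $G^*(t,x)$ be the set of $y$ satisfying every inequality selected by a consistent $w$ with $t\in I_w$. The graph of $G^*$ is effectively closed, and its values are convex. They are nonempty by compactness, because the words with $t\in I_w$ are prefixes of one another. Theorem 1 gives a $\kappa$-HMM for $G^*$.

Given $G$, take the infinite word that selects its strictly valid inequalities. All its prefixes are consistent, and some $t$ lies in all their intervals. By Lemma 4, $G=G^*(t,\cdot)$. ∎

## C. Proof of Theorem 2

The next lemma fits a chain of exponential length into the horizon.

**Lemma 6.** *Let $d\le m$, let $B(x,u,v)$ be PWLC, and let $\phi$ be a small PWLC function on $Q_m\times Q_m$. There are a $\kappa$-HMM and rational $E,D$ such that, for $k\ge1$, $T=2^k$, and $x\in[0,1]^d$,*

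$$V^{(k+2)}(Ex)-V^{(1)}(Ex)=\gamma\min_{u_0,\dots,u_T\in Q_m}\Big[B(x,u_0,u_T)+(\gamma/2)^k\sum_{i<T}\phi(u_i,u_{i+1})\Big].\tag{6}$$

*Moreover, $D\Phi^{(k+2)}_{a,z}(Ex)$ is the set of the $u_0$ that occur in minimizers.*

*Proof.* Let $\phi_k(u,v)$ be the least total $\phi$-cost of a chain of $2^k$ links from $u$ to $v$ in $Q_m$. Each $\phi_k$ is $\frac12$-Lipschitz, and

$$\phi_k(u,v)=\min_w\,[\phi_{k-1}(u,w)+\phi_{k-1}(w,v)].$$

Apply Lemma 1 to vectors $U=(u,w,v,q)\in Q_{3m+1}$ with

$$\begin{aligned}c_*(x,U)&=B(x,u,v)+q,\\c_0(U,U')&=\|(u',v')-(u,w)\|+\max\{\phi(u',v'),q'\}-q/\gamma,\\c_1(U,U')&=\|(u',v')-(w,v)\|+\max\{\phi(u',v'),q'\}-q/\gamma.\end{aligned}$$

The coordinate $q$ is a deposit that is refunded one step later. It ensures that $\phi$ is in effect charged only at the last step. We claim that, for $k\ge1$,

$$\gamma W_k(U)=-q+(\gamma/2)^k\big[\phi_{k-1}(u,w)+\phi_{k-1}(w,v)\big].\tag{7}$$

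For $k=1$, the choice $q'=-1$ is optimal. The Lipschitz bound then makes it optimal to take $(u',v')=(u,w)$ for $z=0$ and $(u',v')=(w,v)$ for $z=1$. This gives (7).

Assume (7) for $k$, and minimize $c_z(U,U')+\gamma W_k(U')$. The terms in $q'$ are $\max\{\phi,q'\}-q'$, with minimum zero at $q'=1$. Minimizing over $w'$ gives $(\gamma/2)^k\phi_k(u',v')$. Exact copying is again optimal by the Lipschitz bound. Averaging over $z$ proves (7) for $k+1$.

Substituting (7) in (2) gives (6). Compose $D$ with the projection $U\mapsto u$. ∎

To prove Theorem 2, apply Lemma 2 to $H=F$. Use Lemma 6 with $k=N-2$, vectors $u=(\xi,y)\in Q_{2d+1}$, and

$$\begin{aligned}\phi(u,u')&=\mu\big[\ell(\xi,\xi')+\|y'-\theta y\|\big],\\B(x,u_0,u_T)&=\big\|\xi_0-\tfrac12(1,x)\big\|+\big\|\tfrac12y_T-\hat\xi_T\big\|.\end{aligned}$$

Here $\hat\xi$ is $\xi$ without its leading coordinate, and $\mu$ makes $\phi$ small.

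Every minimizer has $\xi_0=\xi^*_0$, since otherwise replacing $\xi_0$ by $\xi_0^*$ lowers the objective. By Lemma 2, the objective is then at least

$$\mu(\gamma/2)^k\sum_{i<T}\varphi(\xi_i^*).\tag{8}$$

Equality holds exactly when $\xi=\xi^*$, $y_i=\theta^iy_0$, and $y_T=\theta^TF^T(x)$. These conditions have exactly one solution, it lies in the cube, and it has $y_0=F^T(x)$. Projecting $u_0$ to $y_0$ completes the proof. ∎

**Proof of Corollary 3.** Take $F(x)=1-|2x-1|$, with $H_1^+=1$ and $H_1^-=|2x-1|$. Then $\varphi(\xi_i^*)=\frac12\theta^{i+1}(3-F^{i+1}(x))$. By (6) and (8),

$$V^{(N)}(Ex)-V^{(1)}(Ex)=C_N-C_N'\sum_{i=1}^T\theta^iF^i(x),\qquad C'_N>0.$$

On each dyadic interval of length $2^{-T}$, the sum has slope $\sum_i\pm(2\theta)^i$. Every pattern of signs occurs, because $F^{i+1}$ has opposite slopes on the two halves of each dyadic interval of length $2^{-i}$. Since $2\theta\le1/2$, the $2^T$ patterns give distinct slopes. If $\Lambda$ represents $V^{(N)}$, the left side has at most $|\Lambda||\mathcal A|$ distinct slopes. This proves the lower bound.

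For a fixed model, the linear program (9) below has $2^{O(N)}$ variables and constraints, and $\mathbf b$ occurs only on its right-hand side. By duality, $V^{(N)}$ is represented with one vector for each minimal face of the dual feasible region. There are at most $2^{2^{O(N)}}$ such faces. ∎

## D. Proof of Theorem 3

**Upper bound.** We use a linear program in the style of the sequence form (Koller et al., 1994). For each history $h$ of at most $N$ action–observation pairs, introduce a vector $\beta_h\ge0$ and a number $v_h$. Set $\beta_\emptyset=\mathbf b$, and set $v_h=0$ when $h$ has length $N$. Minimize $v_\emptyset$ subject to the following constraints for all shorter $h$, with auxiliary variables $m_{h,a}$:

$$\begin{aligned}m_{h,a}(s,\cdot,\cdot)&\in\beta_h(s)\,\mathcal P^a_s,\\ \beta_{haz}(t)&=\sum_sm_{h,a}(s,t,z),\\ v_h&\ge\sum_s\beta_h(s)r(s,a)+\gamma\sum_zv_{haz}.\end{aligned}\tag{9}$$

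The first constraint is linear after homogenizing the inequalities of $\mathcal P_s^a$. Given $\beta_h$, different actions have separate continuation variables. Induction with (1) therefore shows that the optimum is $V^{(N)}(\mathbf b)$. The program has exponential size, so the problem is in EXP.

**Encoding the input.** Let $\mathcal L$ be an EXP-complete set of positive integers written in binary. Put $y^i=(1/i,1/i^2)$, and consider the inequalities (5), with $d=0$ and $e=2$, given by

$$K_j:\qquad2j\,y(1)-(j^2-1)\,y(2)\le1.$$

At $y^i$, this reads $(i-j)^2\ge1$. Hence $y^i$ violates $K_j$ exactly when $i=j$.

Take a machine that decides membership of $j=1,2,\dots$ in turn and makes a round trip to $K_j$ whenever $j\in\mathcal L$. It finishes with $j$ in fewer than $T=2^k$ steps, where $k$ is a fixed polynomial in the bit length of $j$. Thus $y^j$ satisfies $J_0,\dots,J_{T-1}$ exactly when $j\notin\mathcal L$. Take $\psi$, $\ell$, and $\xi_i^*$ from Lemmas 5 and 2 for this walk. None of them depends on $j$.

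**Cancelling the cost of the orbit.** Define

$$\ell^\circ(\eta,\eta')=\max_{\xi,\xi'\in Q_{n+1}}\big[\eta\cdot(\xi-\xi_0^*)-\eta'\cdot(\xi'-\xi^*_0)-\ell(\xi,\xi')\big].$$

This function is PWLC, because the maximum is attained at a vertex of one of the finitely many rational polytopes on which $\ell$ is affine. For any sequence $\eta_0,\dots,\eta_T$ with $\eta_T=0$, evaluating the brackets along $\xi^*$ and telescoping gives

$$\sum_{i<T}\ell^\circ(\eta_i,\eta_{i+1})\ge-\sum_{i<T}\ell(\xi^*_i,\xi^*_{i+1}).\tag{10}$$

Equality is attained in the cube. By Lemma 2, $(\xi_1^*,\dots,\xi_T^*)$ is an unconstrained minimizer of the convex function $\sum_i\ell(\xi_i,\xi_{i+1})$ with $\xi_0=\xi_0^*$. The sum rule for subgradients yields $\eta_0,\dots,\eta_T$ with $\eta_T=0$ and

$$(\eta_i,-\eta_{i+1})\in\partial\ell(\xi_i^*,\xi_{i+1}^*)\qquad(i<T).$$

These vectors give equality in (10). They lie in $Q_{n+1}$ because $\ell$ is $1$-Lipschitz.

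**The fixed model.** Apply Lemma 6 with input $y\in[0,1]^2$ and chain variables $(u,\eta)$, where $u=(\xi,w,\lambda)$. Take

$$\begin{aligned}\phi&=\mu\big[\ell(\xi,\xi')+\ell^\circ(\eta,\eta')+\psi(u,u')\big],\\ B&=\|u_0-(\xi_0^*,y/2,0)\|+\|\eta_T\|,\end{aligned}$$

where $\mu$ makes $\phi$ small. The Lipschitz bound forces $B=0$ at every minimizer in (6). By (10) and Lemma 2, the minimum is nonnegative. It is zero exactly when $\psi$ can vanish on all links with $\xi=\xi^*$. By Lemma 5, this happens exactly when $y$ satisfies $J_0,\dots,J_{T-1}$. Consequently,

$$j\in\mathcal L\iff V^{(k+2)}(Ey^j)>V^{(1)}(Ey^j).$$

The model is fixed. The horizon $k+2$, the belief $Ey^j$, and the threshold $V^{(1)}(Ey^j)$ are computable from $j$ in polynomial time. ∎

## References

Allan, A. L. Robust filtering and propagation of uncertainty in hidden Markov models. *Electronic Journal of Probability*, 26(73), 2021.

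Baes, M., Diehl, M., and Necoara, I. Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Transactions on Automatic Control*, 53(8), 2008.

Boldrin, M. and Montrucchio, L. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 40(1), 1986.

Bovy, E. M., Suilen, M., Junges, S., and Jansen, N. Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. In *IJCAI*, 2024.

Brice, L., Cano, F., Chatterjee, K., Henzinger, T. A., and Muroya, S. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537, 2026.

Cohen, S. N. Uncertainty and filtering of hidden Markov models in discrete time. arXiv:1606.00229, 2016.

Feige, U. and Kilian, J. Making games short. In *STOC*, 1997.

Hempel, A. B., Goulart, P. J., and Lygeros, J. Inverse parametric optimization with an application to hybrid system control. *IEEE Transactions on Automatic Control*, 60(4), 2015.

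Koiran, P., Cosnard, M., and Garzon, M. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

Koller, D., Megiddo, N., and von Stengel, B. Fast algorithms for finding randomized strategies in game trees. In *STOC*, 1994.

Latha, D., Reji, D., Žikelić, Đ., and Krishna, S. Reward objectives for robust (PO)MDPs: A law-preserving equivalence with (partially observable) games. arXiv:2610.26568, 2026.

Madani, O., Hanks, S., and Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

Moore, C. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64(20), 1990.

Osogami, T. Robust partially observable Markov decision process. In *ICML*, 2015.

Papadimitriou, C. H. and Tsitsiklis, J. N. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

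Savitch, W. J. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 1970.

Siegelmann, H. T. and Sontag, E. D. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1), 1995.

Suilen, M. and Pérez, G. A. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

Telgarsky, M. Benefits of depth in neural networks. In *COLT*, 2016.

Weihrauch, K. *Computable Analysis: An Introduction*. Springer, 2000.
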